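# How Much History Does an Optimal Policy Need? The Exact Exponent for Random Graded Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A history-dependent reward is usually handled by enlarging the state space until the reward becomes Markovian. The enlarged state records whatever is needed to compute rewards, which can be far more than is needed to choose actions. We measure the difference for finite, fully observable, discounted processes with *graded* rewards, in which events $n$ steps old have influence $O(\theta^n)$ for some $\theta<1$.

Let $\lambda\ge1$ be the largest rate at which histories leading to a decision can multiply under a single stationary policy. Give the behaviors of each length $n\le k$ independent uniform weights in $[-\theta^n,\theta^n]$. We prove that in every domain, once redundant actions are removed, the smallest exactly optimal controller has expected size $(\max\{1,\theta\lambda\}+o(1))^k$. For $k=\infty$, finite memory almost surely suffices if $\theta\lambda<1$, and fails with positive probability if $\theta\lambda>1$.

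The upper bound is attained by an algorithm that interleaves state-space expansion with the removal of dominated actions. With an arbitrarily small loss in the base of the exponential, it holds for any graded reward after finitely many weights are randomly perturbed. When $\theta\lambda>1$, a matching lower bound holds throughout a ball of rewards, so no sufficiently small perturbation avoids it.

## 1 Introduction

Many planning objectives concern behavior over time. Bacchus, Boutilier and Grove [BBG96] proposed writing such objectives as weighted formulas of a temporal logic of the past. They showed how to compile the resulting process into an ordinary Markov decision process (MDP), called an *expansion*, by annotating states with the relevant history.

Even the smallest expansion can be very large. Their paper ends by suggesting that expansion be combined with policy construction, so that dominance arguments can keep most extended states from being generated. Later work has supplied structured representations [BBG97], translations driven by heuristic search [TGS+06], and other reward languages [BDP18, TKVM22]. In these constructions, as in the original one, a distinction between histories counts as relevant if it affects some reward. An agent, however, only needs the distinctions that affect its decisions. How many of those are there, and can dominance arguments find them?

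We answer both questions, at the level of exponents, for typical rewards whose dependence on the past decays at a geometric rate $\theta$. The answer depends on the domain through one number, its *branching rate* $\lambda$. This counts the alternatives left open by chance and ignores those open to the agent.

For example, suppose that any state can follow any other, that there are more than two states, and that every action has two outcomes. Then $\lambda=2$. For a random graded reward that looks back $k$ steps, every expansion has at least $|S|^k$ states. In expectation, our algorithm generates at most $(2+o(1))^k$ extended states. It returns an exactly optimal controller of bounded expected size if $\theta<1/2$, and of expected size $(2\theta+o(1))^k$ otherwise. No method can improve the last exponent.

Exact optimality with finite memory has been studied in two other settings. For partially observable processes, Sondik [Son78] identified the *finitely transient* policies, which have finite controllers. Finite windows are also known to be nearly optimal under stability assumptions [KY22]. Closer to our work is ergodic optimization, which on a finite graph amounts to deterministic control under average reward. There, optimal behavior is periodic for generic Lipschitz rewards [Con16]. Bochi and Zhang [BZ16] proved an almost-sure version for very rapidly decaying rewards, using random coefficients much like ours. Gao, Shen and Zhang [GSZ25] treated analytic expanding circle maps, and Hao, Koval and Li [HKL26] proved the almost-sure version for Lipschitz rewards on subshifts of finite type. Those theorems use a different value criterion, so ours neither imply them nor follow from them. Their models have no chance moves, and exhibit neither the threshold nor the exponential regime found here.

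Several of our tools have precedents. Action elimination goes back to MacQueen [Mac67], and McCallum [McC95] lengthens a memory window only where utility requires it. Bounding the probability of a near tie is standard in smoothed analysis [BV06]. Excluding many simultaneous coincidences with finitely many parameters is in the spirit of [Tsu01, GSZ25]. One lower bound uses the second moment method on a tree, as in [Lyo90]. The other combines the covering idea behind blenders [BD96] with a counting argument.

Section 2 introduces graded rewards and the branching rate. Section 3 describes typical rewards and states the main theorem. Section 4 presents and analyzes the algorithm, and Section 5 proves the lower bounds.

## 2 Graded Rewards

### 2.1 Decision Processes and Controllers

A *domain* has a finite set of states $S$, a finite nonempty set of actions at each state, and a distribution $p_{s,a}$ over successors for each action $a$ at $s$. A *choice state* has at least two actions, and we assume that one exists.

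We also assume throughout that no action is *redundant*: no $p_{s,a}$ is a convex combination of the distributions of the other actions at $s$. Redundant actions can be deleted one at a time without changing any optimal value.

Let $\eta>0$ be the least total variation distance between two actions at the same state. Let $\Delta\ge2$ bound both the number of actions and the number of successors of any state.

A *history* $h$ is a nonempty finite sequence of states in which each step is possible under some action. We write $|h|$ for its number of states, and $[h]_n$ for its last $\min\{n,|h|\}$ states. We call $[h]_n$ the *$n$-label* of $h$. There are at most $|S|\Delta^n$ such labels, and each is itself a history.

A *reward* is a bounded real function $R$ on histories. Fix a discount factor $0<\beta<1$. The optimal value is the unique bounded solution [Put94] of

$$V(h)=R(h)+\beta\max_a Q(h,a),\qquad Q(h,a)=\sum_t p_{s,a}(t)V(ht),\tag{1}$$

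where $s$ is the last state of $h$. Conversely, any bounded $V$ is the value function of the reward obtained by solving (1) for $R$.

An action is *$\delta$-optimal* at $h$ if its $Q$-value is within $\delta$ of the largest. We write $\mathrm{gap}(h)$ for the difference between the two largest $Q$-values, with $\mathrm{gap}(h)=\infty$ if there is only one action. A policy is *optimal* if it attains $V$ from every start state. Equivalently, it takes a $0$-optimal action at every history that it reaches with positive probability.

A *controller* has a finite set of memory states, one of them initial. It maps its memory and the current state to an action and a new memory. There are at most $(M\Delta)^{M|S|}$ controllers with $M$ memory states, up to renaming. We write $\mathrm{mem}(R)$ for the least number of memory states in an optimal controller, or $\infty$ if there is none.

### 2.2 Rewards That Fade

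Fix $0<\theta<1$.

**Definition 2.1** *Let $\mathrm{var}_nR=\sup\{|R(h)-R(h')|:[h]_n=[h']_n\}$, and let*

$$\|R\|=\max\Big\{\|R\|_\infty,\ \sup_{n\ge1}\theta^{-n}\,\mathrm{var}_nR\Big\}.$$

*The reward $R$ is* graded *if $\|R\|<\infty$. It has* depth at most $k$ *if $\mathrm{var}_kR=0$. Every reward has depth at most $\infty$.*

A reward of finite depth is a *temporally extended reward function* (TERF) in the sense of [BBG96], that is, a finite weighted sum of past temporal formulas. Indeed, with $\ominus$ denoting "previously", the condition $[h]_n=s_1\cdots s_l$ is expressed by $\ominus^{l-1}s_1\wedge\cdots\wedge s_l$, conjoined with $\neg\ominus^l\top$ if $l<n$.

**Lemma 2.2**

*(a) Adding $D$ to the reward changes $V(h)$ by an amount between the infimum and the supremum of $\sum_i\beta^iD(h_i)$ over all sequences $h=h_0,h_1,\ldots$ of one-step extensions. In particular, no $V$- or $Q$-value changes by more than $\|D\|_\infty/(1-\beta)$.*

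*(b) If $[h]_n=[h']_n$, then $|Q(h,a)-Q(h',a)|\le\|R\|\theta^n/(1-\beta)$.*

*Proof.* For (a), evaluate an optimal policy for each reward under the other reward. For (b), use the same continuation policy after $h$ and after $h'$. Corresponding histories always have the same $n$-label. ∎

### 2.3 The Branching Rate

A state is *live* if a choice state can be reached from it in zero or more steps. A history is live if its last state is, in which case all its states are.

**Definition 2.3** *For a stationary policy $\pi$ on $S$, let $\Gamma_\pi$ be the 0/1 matrix on live states whose $(s,t)$ entry is 1 iff $p_{s,\pi(s)}(t)>0$. The* branching rate *$\lambda$ is the maximum of 1 and the spectral radii of the matrices $\Gamma_\pi$.*

If every action has at most $b$ outcomes, then $\lambda\le b$. In particular, deterministic domains have $\lambda=1$. The next lemma is a standard policy-improvement argument (compare [HM72]).

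**Lemma 2.4** *For every $\mu_0>\lambda$ there is a function $u\ge1$ on live states such that, for every live $s$ and every action $a$ at $s$, the sum of $u$ over the live outcomes of $a$ is at most $\mu_0u(s)$.*

*Proof.* Let $u_\pi=\sum_{i\ge0}(\Gamma_\pi/\mu_0)^i\mathbf 1$, so that $u_\pi=\mathbf 1+\Gamma_\pi u_\pi/\mu_0$. Choose $\pi$ to maximize the sum of the entries of $u_\pi$, and put $u=u_\pi$.

Suppose some action at $s$ had a larger outcome sum than $\pi(s)$. Switching to it gives $\pi'$ with $\mathbf 1+\Gamma_{\pi'}u/\mu_0\ge u$, strictly at $s$. Iterating this monotone map gives $u_{\pi'}\ge u$, strictly at $s$, which is a contradiction. So every outcome sum is at most $\mu_0(u(s)-1)$. ∎

## 3 Typical Rewards

Graded rewards arise naturally. The graded response formulas of [BBG96] reward a goal $G$ more highly the sooner it follows a command $C$. With geometric grades they read $\{G\wedge\ominus^{\le i}C:\theta^i\}$, and this reward is graded whether $i$ is bounded or not. So is any Lipschitz function of exponentially weighted averages with decay $\theta$, as might be used to model fatigue or satiation.

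Grading alone does not limit memory. Consider two states, 0 and 1, where the agent picks the next state freely. If $h$ ends in $10^i10^l$, let $V(ht)=\theta^{i+l+2}$, where $t=1$ if $l=i+1$ and $t=0$ otherwise. If $h$ contains fewer than two 1s, let $V(h1)=\theta^{|h|}$. Let all other values be zero. The reward given by (1) is graded. Its only optimal trajectory from state 1 is $11010010001\cdots$, which no controller produces.

This example relies on an infinite sequence of ever closer ties. To see what happens without such coincidences, we draw the weights at random.

**Definition 3.1** *For each $n\ge1$ and each $n$-label $w$, let $X_n(w)$ be uniform on $[-\theta^n,\theta^n]$, all independently. We call $X_n(w)$ a weight of* level *$n$. For $k\le\infty$, the* random graded reward *of depth $k$ is*

$$R^k(h)=\sum_{n=1}^kX_n([h]_n).$$

We always have $\|R^k\|\le2/(1-\theta)$. For finite $k$, distinct $k$-labels almost surely receive distinct rewards. An expansion must reproduce the reward of every history, so it needs a separate state for each $k$-label. For $k=\infty$ there is almost surely no finite expansion. Our main result shows how much less an optimal policy needs.

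**Theorem 3.2** *In every finite domain without redundant actions, and for all $\beta,\theta\in(0,1)$,*

$$\lim_{k\to\infty}\big(\mathbb E\,\mathrm{mem}(R^k)\big)^{1/k}=\max\{1,\theta\lambda\}.$$

*Moreover:*

1. *If $\theta\lambda<1$, then $\mathbb E\,\mathrm{mem}(R^k)$ is bounded uniformly over $k\le\infty$.*
2. *If $1<\rho<\theta\lambda$, there is $c>0$ such that $\Pr[\mathrm{mem}(R^k)>\rho^k]\ge c$ for all large finite $k$, and $\Pr[\mathrm{mem}(R^\infty)=\infty]\ge c$.*

The exponent does not involve the discount factor, and it depends on the transition probabilities only through their supports.

## 4 Expanding with Dominance

### 4.1 The Algorithm

The algorithm in Figure 1 lengthens labels one step at a time. At each stage it discards the actions that no older history could make optimal. Labels reachable only through discarded actions are not generated at later stages.

---

**Input:** a domain, $\beta$, $\theta$, a reward $R$ that can be evaluated on labels, a bound $\Lambda\ge\|R\|$, and a bound $k\le\infty$ on the depth of $R$. Put $\varepsilon_n=\Lambda\theta^n/(1-\beta)$.

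**Stage** $n=1,2,\ldots$:

1. *Expand.* The actions allowed at an $n$-label $w$ are those in $A_{n-1}([w]_{n-1})$, or all actions if $n=1$. If $w$ ends in $s$, action $a$ leads to $[wt]_n$ with probability $p_{s,a}(t)$. Generate the set $ES_n$ of labels reachable from the one-state labels by allowed actions.
2. *Solve.* Compute the optimal $Q$-values $Q_n$ of this MDP, with reward $R(w)$ at $w$.
3. *Prune.* Let $A_n(w)$ consist of the allowed actions whose $Q_n$-value is within $2\varepsilon_n$ of the best. If $n=k$, keep just one best action.
4. *Test.* Let $O_n=\{w\in ES_n:|A_n(w)|>1\}$ be the set of *open* labels. Stop if $O_n$ is empty.

**Figure 1: Expansion with Dominance**

---

After the algorithm stops, we regard $ES_n$ and $O_n$ as empty. Let $H_0$ be the set of all histories. Let $H_n$ contain those in which the step from each proper prefix $h$ is possible under an action in $A_n([h]_n)$. Then $H_n\subseteq H_{n-1}$ and $ES_n=\{[h]_n:h\in H_{n-1}\}$.

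**Lemma 4.1** *Let $h\in H_{n-1}$. If $n<k$, then $A_n([h]_n)$ contains every optimal action at $h$, and only $4\varepsilon_n$-optimal actions. If $n=k$, its single action is optimal.*

*Proof.* By induction, the actions allowed at stage $n$ include all optimal actions on $H_{n-1}$. Since allowed actions never leave $H_{n-1}$, restricting to them preserves $V$ there.

The stage-$n$ MDP is this restricted process with $R(h)$ replaced by $R([h]_n)$. Hence $|Q_n([h]_n,a)-Q(h,a)|\le\varepsilon_n$ for every allowed $a$, and the difference is zero if $n=k$. The claims follow from the pruning rule. ∎

Only the open labels have to be remembered during execution.

**Proposition 4.2** *If the algorithm stops, it yields an optimal controller with at most $(|S|+1)(1+\sum_nn|O_n|)$ memory states.*

*Proof.* At history $h$, find the least $n$ with $[h]_n\notin O_n$ and take the single action in $A_n([h]_n)$. On the histories that this policy reaches, this is also the action left at the final stage. The policy is therefore optimal by Lemma 4.1.

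We implement it as in string matching [AC75]. Let $\Pi$ consist of the empty word and all prefixes of open labels. Store the longest suffix $v$ of $h$ that lies in $\Pi$, together with the state preceding it, or a blank if $v=h$.

This record can be updated when a state $t$ arrives, because any nonempty suffix of $ht$ in $\Pi$ has the form $v't$ with $v'$ a suffix of $v$. It also determines the action. If the least $n$ above exceeds 1, then $[h]_{n-1}$ is open, so $|v|\ge n-1$ or $v=h$. In all cases the record determines $[h]_1,\ldots,[h]_n$. ∎

Call a live history $s_1\cdots s_l$ *plausible* if, for each $i<l$, the step to $s_{i+1}$ is possible under an action that is $6\varepsilon_i$-optimal at $s_1\cdots s_i$.

**Lemma 4.3** *Every live label in $ES_n$ is plausible. Every $w\in O_n$ is live and has $\mathrm{gap}(w)\le6\varepsilon_n$.*

*Proof.* Let $w=[h]_n$ with $h\in H_{n-1}$. The $i$th step of $w$ is possible under an action that is $4\varepsilon_{n-1}$-optimal at the corresponding prefix of $h$. By Lemma 2.2(b), this action is $(4\varepsilon_{n-1}+2\varepsilon_i)$-optimal at the length-$i$ prefix of $w$. Since $i\le n-1$, the first claim follows.

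If $w$ is open, it ends in a choice state and $\mathrm{gap}(h)\le4\varepsilon_n$. Hence $\mathrm{gap}(w)\le6\varepsilon_n$. ∎

### 4.2 Near Ties Are Rare

One would like to argue that about $\lambda^n$ labels are plausible and that each is open with probability about $\theta^n$. There are two obstacles. Near ties let the agent's own choices add to the branching. Also, the plausible labels depend on the same random weights that create the ties. We address both by showing that, with high probability, near ties are sparse along *every* history, apart from its periodic stretches.

Fix $\mu>\lambda$. Choose $\lambda<\mu_0<\mu_1<\mu_2<\mu$, take $u$ from Lemma 2.4, and let $\kappa=\max u$. Then choose, in order, reals $z,\nu\in(0,1)$ and positive integers $K$, $T$ and $L\ge T$ such that

$$\mu_0+z\Delta\kappa\le\mu_1,\qquad(\Delta/\theta)^\nu\mu_2\le\mu,\qquad\Delta^{1+\nu}\theta^{\nu K}\le\theta,$$

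$$\beta^T\le(1-\beta)/4,\qquad\mu_1z^{-KT/L}\le\mu_2.\tag{2}$$

Put $m=5L+T$. We study rewards of the form

$$R(h)=R_0(h)+r([h]_m).\tag{3}$$

Here $R_0$ is any graded reward, and the weights $r(w)$ are independent and uniform on $[-\sigma,\sigma]$, with $0<\sigma\le1$. Fix $\Lambda\ge\|R_0\|+2\theta^{-m}$, so that $\Lambda\ge\|R\|$. For the rest of Section 4, $C$ denotes constants that depend only on $\beta,\theta,\Delta,\Lambda$ and the numbers just chosen.

For distinct actions $a,a'$ at the last state $s$ of $h$, define

$$U(h,a,a')=\{t:p_{s,a}(t)>p_{s,a'}(t)\},\qquad W(h,a,a')=\{[ht]_m:t\in U(h,a,a')\}.$$

A set $W$ of $m$-labels is *sparse* if, in every history, distinct prefixes with labels in $W$ differ in length by at least $T$.

**Lemma 4.4** *Let $(h_i,a_i,a_i')$, $1\le i\le l$, be such that the labels $[h_i]_{m-1}$ are distinct and the union of the sets $W_i=W(h_i,a_i,a_i')$ is sparse. If $r$ is uniform on any axis-parallel cube of side $\xi$, then*

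$$\Pr\big[\,|Q(h_i,a_i)-Q(h_i,a_i')|\le\delta\text{ for all }i\,\big]\le\Big(\frac{2^{\Delta+1}\delta}{(1-\beta)\eta\xi}\Big)^l.$$

*Proof.* The sets $W_i$ are disjoint, and $[h_it]_m$ lies in their union exactly when $t\in U_i=U(h_i,a_i,a_i')$.

Compare two weight vectors, the second obtained from the first by adding $x_i$ to every weight in $W_i$, for each $i$. Let $x=\max_i|x_i|$. Exchanging the vectors if necessary, choose $i$ with $x_i=x$.

By sparseness and Lemma 2.2(a), $V(h_it)$ increases by at least $x-x\beta^T/(1-\beta^T)$ if $t\in U_i$. It increases by at most $x\beta/(1-\beta^T)$ otherwise. So $Q(h_i,a_i)-Q(h_i,a_i')$ increases by at least

$$\eta x\,\frac{1-\beta-2\beta^T}{1-\beta^T}\ \ge\ \frac{\eta x(1-\beta)}2.$$

If both vectors belong to the event in question, then $x\le4\delta/((1-\beta)\eta)$.

Now use as coordinates on each $W_i$ one of its weights and the differences of the others from it. This change of coordinates preserves volume. There are at most $\Delta-1$ differences for each $i$, and each ranges over an interval of length $2\xi$. Once the differences and all weights outside $\bigcup W_i$ are fixed, the event lies in an $l$-dimensional cube of side $4\delta/((1-\beta)\eta)$. Integration gives the bound. ∎

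Sparseness can fail when a label overlaps itself. Call $h$ *periodic* if $|h|\ge5L$ and $[h]_{5L}$ has a period at most $2L$. A state $t$ *continues* a periodic $h$ if $[h]_{5L}\,t$ also has a period at most $2L$. A step from a periodic history to a state that does not continue it is a *break*.

**Lemma 4.5** *Exactly one state continues a periodic history, and it is a possible successor. Two breaks in the same history are more than $L$ steps apart.*

*Proof.* Suppose that $l\ge4L$, that $s_1\cdots s_l$ has period $q\le2L$, and that $s_1\cdots s_{l+1}$ has period $q'\le2L$. Then

$$s_{l+1}=s_{l+1-q'}=s_{l+1-q'-q}=s_{l+1-q}.$$

So the only continuing state is the one that extends period $q$. The transition to it has already occurred in the history, so it is possible.

Now suppose that two periodic prefixes differ in length by between 1 and $L$. Their final segments of length $5L$ overlap in at least $4L$ states. Applying the identity to the overlap shows that the step from the shorter prefix is not a break. ∎

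**Lemma 4.6** *If $r$ is uniform on an axis-parallel cube of side $\xi$, then $\Pr[\mathrm{gap}(h)\le\delta]\le C\delta/(\eta\xi)$ for every history $h$.*

*Proof.* Consider a pair of actions $a,a'$. The sets $U(h,a,a')$ and $U(h,a',a)$ are disjoint, so we may order the pair so that no state of $U(h,a,a')$ continues $h$. We claim that $W(h,a,a')$ is then sparse.

If $|h|<m-1$, its members can label only prefixes of length $|h|+1$. Otherwise, suppose two members occur at an offset $1\le o<T$. The earlier one, $[h]_{m-1}t$, then has period $o$. So $h$ is periodic and $t$ continues it, a contradiction.

Apply Lemma 4.4 with $l=1$ and sum over the pairs of actions. ∎

Fix an integer $j\ge m$. Call $h$ *doubtful* if $|h|\ge j$, $h$ is not periodic, and $\mathrm{gap}(h)\le8\varepsilon_j$. Call the weight vector $r$ *crowded* if some history has $KT$ doubtful prefixes whose lengths lie among $L$ consecutive integers.

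**Lemma 4.7** *In model (3), $\Pr[r\text{ is crowded}]\le C|S|\Delta^j\big(\theta^j/(\sigma\eta)\big)^K$.*

*Proof.* From the $KT$ prefixes, select $K$ whose lengths differ pairwise by at least $T$. Delete everything before the last $j$ states of the shortest, and everything after the longest. This leaves a history $g$ of length less than $j+L$, with $K$ designated prefixes $h_1,\ldots,h_K$. Each has kept its last $j$ states, so it is not periodic and has gap at most $10\varepsilon_j$.

There are at most $|S|\Delta^{j+L}(L\Delta^2)^K$ choices for $g$, the prefixes, and the nearly tied actions. By a union bound, it suffices to verify the hypothesis of Lemma 4.4 for each choice.

Suppose the hypothesis fails. Then, in some history, an occurrence of $[h_{i'}]_{m-1}$ ends $o$ steps after an occurrence of $[h_i]_{m-1}$, where $0\le o<T$ and either $i\ne i'$ or $o>0$. These occurrences overlap in $m-1-o\ge5L$ states. So $[h_i]_{5L}$ occurs in $g$ ending at position $|h_{i'}|-o$, as well as at position $|h_i|$. These positions are distinct and at most $L+T\le2L$ apart. Thus $h_i$ is periodic, a contradiction. ∎

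### 4.3 The Size of the Expansion

We can now prove the upper bound.

**Theorem 4.8** *Let $\mu>\lambda$, and choose $m$ and $K$ as above. For every graded $R_0$, every $0<\sigma\le1$ and every $n$, the algorithm applied to the perturbed reward (3) satisfies*

$$\mathbb E\,|\{w\in ES_n:w\text{ is live}\}|\le\frac{C|S|^2}{(\sigma\eta)^K}\,\mu^n,\qquad\mathbb E\,|O_n|\le\frac{C|S|^2}{(\sigma\eta)^K}\,(\theta\mu)^n.$$

*Proof.* Put $j=m+\lceil\nu n\rceil$. Partition the cube of weight vectors into cells of side $\xi=2\sigma/\lceil\theta^{-j}\rceil$, so that $\sigma\theta^j\le\xi\le2\sigma\theta^j$. Since $\Lambda\ge2$, no $Q$-value varies by more than $\varepsilon_j$ within a cell.

Consider first the cells that consist entirely of crowded vectors. There are at most $|S|\Delta^n$ labels. By Lemma 4.7 and (2), these cells together contribute at most $C|S|^2(\sigma\eta)^{-K}\theta^n$ to either expectation.

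Now take any other cell, and fix an uncrowded vector $r_0$ in it. Let $\mathcal P$ be the set of live histories of length at most $n$ in which every step from a prefix of length at least $j$ is possible under an action that is $8\varepsilon_j$-optimal for $r_0$. This fixed set contains every $n$-label that is plausible for any vector in the cell.

To count $\mathcal P$, assign a *default* action to each history. If the history is periodic, choose an action under which its continuing state is possible. Otherwise choose an action that is optimal for $r_0$. A *deviation* is a step, from a prefix of length at least $j$, that is impossible under the default action.

In a member of $\mathcal P$, each deviation is either a break or a step from a prefix that is doubtful for $r_0$. Any $L$ consecutive steps include at most one of the first kind and at most $KT-1$ of the second. So there are at most $KT(n/L+1)$ deviations in all.

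Give a live history that ends in $s$ and has $i$ deviations the mass $z^iu(s)$. If its length is at least $j$, the total mass of its live one-step extensions is at most $\mu_0+z\Delta\kappa\le\mu_1$ times its own. Starting from the at most $|S|\Delta^j$ histories of length $j$, summing over lengths, and including the shorter histories, we obtain

$$|\mathcal P|\le C|S|\Delta^j\mu_1^nz^{-KTn/L}\le C|S|\Delta^j\mu_2^n\le C|S|\mu^n.$$

By Lemma 4.3, this bounds the number of live labels generated, throughout the cell.

Conditioned on the cell, $r$ is uniform on a cube of side $\xi$. Lemmas 4.3 and 4.6 therefore give

$$\mathbb E\big[\,|O_n|\ \big|\ \text{cell}\,\big]\le|\mathcal P|\,\frac{C\theta^n}{\eta\sigma\theta^j}\le\frac{C|S|}{\sigma\eta}\Big(\frac\Delta\theta\Big)^j(\theta\mu_2)^n\le\frac{C|S|}{\sigma\eta}(\theta\mu)^n.$$

Averaging over the cells completes the proof. ∎

*Proof of the upper bounds in Theorem 3.2.* For $k\ge m$, condition on all weights of $R^k$ except those of level $m$. This gives model (3) with $\sigma=\theta^m$ and $\|R_0\|\le2/(1-\theta)$. For finite $k$, Proposition 4.2 and Theorem 4.8 yield

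$$\mathbb E\,\mathrm{mem}(R^k)=O\Big(1+\sum_{n<k}n(\theta\mu)^n\Big).$$

Since $\mu>\lambda$ is arbitrary, the growth rate is at most $\max\{1,\theta\lambda\}$.

If $\theta\lambda<1$, take $\mu$ with $\theta\mu<1$. Then $\sum_n\mathbb E|O_n|<\infty$, so the algorithm almost surely stops even for $k=\infty$, and the same bound applies. For the finitely many $k<m$, a controller can simply store the $k$-label. ∎

### 4.4 Other Properties of the Algorithm

*Dependence on the domain.* Suppose every action has at most $b$ outcomes, with $\theta b<1$. We may then take $u\equiv1$ and $b<\mu_0<\mu<1/\theta$. For fixed $\beta,\theta,b,\Delta$ and $\|R_0\|\le1$, the constants $m$, $K$ and $C$ no longer depend on the domain. By Markov's inequality, with probability at least $1-\delta$ the algorithm stops within $O(\log(|S|/(\sigma\eta\delta)))$ stages. It has then generated a number of extended states polynomial in $|S|/(\sigma\eta\delta)$, whatever the depth of $R_0$.

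*Stability.* Suppose the algorithm, run with $k=\infty$, stops. It has made finitely many deletions, each justified by a strict inequality. So gaps are bounded away from zero on the histories that its controller reaches. By Lemma 2.2(a), that controller remains optimal for all nearby rewards. Since $\sigma$ can be arbitrarily small, it follows that when $\theta\lambda<1$ the graded rewards with finite optimal controllers contain a dense open set.

*Other temporal operators.* A formula involving "since" need not be graded. However, suppose the reward is the sum of an arbitrary finite TERF and a graded reward. We can first apply the expansion of [BBG96, Theorem 4.9] to the TERF, after which the whole reward is graded. The outcomes of an action in the expansion correspond one-to-one to its original outcomes. So the function $u$ of Lemma 2.4 lifts, and the branching rate does not increase. Theorem 4.8 then applies, with the perturbation placed on labels made of extended states.

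## 5 When Much History Is Necessary

Throughout Sections 5.1–5.3 we fix $1<\rho<\rho_1<\theta\lambda$. Positive constants $c$ and $C$ may now depend on the domain, on $\beta,\theta,\rho,\rho_1$, and on the construction below. They do not depend on $j$ or $k$.

### 5.1 Test Histories

We first arrange for an optimal agent to face the same binary decision after many different histories.

Choose $\pi$ and a strongly connected component of $\Gamma_\pi$ with spectral radius $\lambda$, and let $s_0$ be a state in it. Let $s^*$ be a choice state nearest to $s_0$. A shortest path to $s^*$ meets no earlier choice state, so $\pi$ follows it with positive probability.

For an integer $\ell$, put

$$B=\lceil\theta^{-\ell}\rceil,\qquad P=\lceil\rho_1^\ell\rceil,\qquad N=(2B+1)P.$$

By the Perron–Frobenius theorem, the component has at least $c\lambda^\ell$ closed walks of length $\ell$ at $s_0$ for all large multiples $\ell$ of its period. Since $N=O((\rho_1/\theta)^\ell)$, we can fix $\ell$ so that there are at least $N$ such walks, $N<\lambda^\ell$, and $P\ge4\log_2(2B+1)$. Select $N$ of the walks and omit the final $s_0$ from each. We call the results *blocks*. Note that $N\theta^\ell\ge\rho_1^\ell>1$.

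**Lemma 5.1** *For every $q$ there is a walk $y$ in $\Gamma_\pi$ from $s_0$ to $s^*$, with a prefix $y_0$ of length at least $q$, such that:*

1. *$y_0$ does not occur inside any concatenation of blocks;*
2. *any two occurrences of $y$ in a history start more than $|y_0|$ positions apart.*

*Proof.* At most $\ell N^{l/\ell+2}$ words of length $l$ occur inside concatenations of blocks. The component has at least $c\lambda^l$ walks from $s_0$ with $l$ states. For large $l$, one of these walks therefore serves as $y_0$.

The number of walks of a given length in the component that begin with $y_0$ tends to infinity with the length. At most $|y_0|$ of them have a period at most $|y_0|$. Take one that has no such period, and extend it through $s_0$ to $s^*$. The resulting walk $y$ has no such period either, which gives (2). ∎

Because no action is redundant, the distributions $p_{s,a}$ at each state $s$ are the vertices of a polytope. So there is a vector $v_s$ for which $\pi(s)$ alone maximizes $p_{s,a}\cdot v_s$. At $s^*$, an edge of the polytope joins $a^+=\pi(s^*)$ to another action $a^-$. Let $v^*$ be a vector for which exactly these two actions are maximizers.

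Choose $t^*$ with $\eta_0=p_{s^*,a^+}(t^*)-p_{s^*,a^-}(t^*)>0$. Fix $y$ from Lemma 5.1, with $q$ so large that $2\beta^q/(1-\beta)\le\eta_0/6$.

A *test of order $j$* is a history $g=b_j\cdots b_1y$, where $j\ge0$ and the $b_i$ are blocks. By Lemma 5.1, no proper prefix of a test ends in $y$. The *advantage* at a test is

$$\alpha(g)=Q(g,a^+)-Q(g,a^-).$$

**Lemma 5.2** *Suppose $D$ vanishes on all histories that do not end in $yt^*$. Adding $D$ to any reward changes $\alpha(g)$ by $\eta_0D(gt^*)$, up to an error of at most $\eta_0\|D\|_\infty/6$.*

*Proof.* After $gt$, at least $q$ steps pass before the history can next end in $yt^*$. By Lemma 2.2(a), $V(gt)$ changes by $D(gt)$, up to an error of $\beta^q\|D\|_\infty/(1-\beta)$. The coefficients of the values $V(gt)$ in $\alpha(g)$ have absolute sum at most 2. ∎

For a bounded function $F$ on histories, let $V_F$ be zero on one-state histories, and let

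$$V_F(ht)=\begin{cases}v^*(t)+F(h)\,\mathbf 1[t=t^*]&\text{if $h$ ends in }y,\\ v_s(t)&\text{otherwise, where $s$ is the last state of }h.\end{cases}$$

Let $R_F$ be the reward with this value function, and write $R^*$ for the case $F=0$. The reward $R^*$ has depth at most $m_0=|y|+1$, and all its advantages are zero. Also $\|R_F-R^*\|_\infty\le2\|F\|_\infty$. We scale the vectors $v_s$ and $v^*$ so that $\|R^*\|_\infty\le\theta^{m_0}/2$.

By Lemma 2.2(a), there is $\gamma>0$ such that every reward $R$ with $\|R-R^*\|_\infty\le\gamma$ has two properties. At a history not ending in $y$, only the action of $\pi$ is optimal. At a history ending in $y$, only $a^+$ or $a^-$ can be optimal.

We call such rewards *tame*. For a tame reward, every optimal policy reaches every test $g$. There it takes $a^+$ if $\alpha(g)>0$ and $a^-$ if $\alpha(g)<0$.

### 5.2 Random Rewards

We now prove part 2 of Theorem 3.2. This also gives the lower bound on the limit, which is trivial when $\theta\lambda\le1$. The idea is to find many tests at which the two actions nearly tie, and then let the weights of the next level decide each tie independently.

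*Conditioning.* Put

$$\tau=\tfrac12\min\{\gamma,\theta^{m_0}\},\qquad\tau'=(1-\beta)\eta_0\tau/8,\qquad x=X_{m_0}(yt^*)-R^*(yt^*).$$

Choose $m_1\ge m_0$ with $\sum_{n>m_1}\theta^n\le\tau'/2$, and let $k>m_1$. We condition on the following event:

- $|x|\le\tau$;
- every other weight $X_{m_0}(w)$ is within $\tau'/(2m_1)$ of $R^*(w)$;
- every weight of the remaining levels up to $m_1$ is within $\tau'/(2m_1)$ of zero.

This event has positive probability, independent of $k$. Given the event, the weights are still independent, $x$ is uniform on $[-\tau,\tau]$, and each weight of level $n$ has density at most $C\theta^{-n}$. Moreover, $R^k$ is uniformly within $\tau'$ of $R^*+x\,\mathbf 1[h\text{ ends in }yt^*]$, and so it is tame.

For a test $g$, write $Y_g=X_{|g|+1}(gt^*)$. Take a large $j$ for which $n=j\ell+|y|$ satisfies $m_1\le n<k$. Let $\alpha_0$ denote the advantage computed with $Y_g$ replaced by zero for all tests $g$ of order $j$. Put $\delta=\eta_0\theta^{n+1}/8$. Call a test $g$ of order $j$ *balanced* if $|\alpha_0(g)|\le\delta$, and let $Z$ be the number of balanced tests.

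*First moment.* Fix all weights except $x$. By Lemma 5.2, $\alpha_0(g)$ increases with $x$, with difference quotients between $5\eta_0/6$ and $7\eta_0/6$. At $x=\tau$ it is at least

$$5\eta_0\tau/6-2\tau'/(1-\beta)\ge\eta_0\tau/2.$$

Similarly, at $x=-\tau$ it is at most $-\eta_0\tau/2$. Hence, for large $j$,

$$c\delta\le\Pr[g\text{ is balanced}]\le C\delta.\tag{4}$$

It follows that $\mathbb EZ\ge cN^j\delta\ge c\rho_1^n$.

*Second moment.* Let $g$ and $g'$ be tests of order $j$. Let $i$ be the least index at which their blocks differ, with $i=j$ if $g=g'$. We claim that

$$\Pr[g\text{ and }g'\text{ are balanced}]\le C\delta^2\theta^{-i\ell}.\tag{5}$$

For $i=j$ this follows from (4), since $\delta\theta^{-j\ell}$ is a constant.

For $i<j$, let $w$ be the test of order $i$ that is a suffix of $g$. It is not a suffix of $g'$. Change $x$ by $x_1$ and $Y_w$ by $x_2$, keeping all other weights fixed. If both tests are balanced before and after the change, Lemma 5.2 gives

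$$\max\{|x_1+x_2|,|x_1|\}\le2\delta/\eta_0+(|x_1|+|x_2|)/6.$$

Since $|x_1|+|x_2|\le2|x_1|+|x_1+x_2|$, we obtain $|x_1|+|x_2|\le12\delta/\eta_0$. So the event confines $(x,Y_w)$ to a region of area $O(\delta^2)$. The joint density of this pair is at most $C\theta^{-i\ell}$, which proves (5).

At most $N^{2j-i+1}$ ordered pairs have a given index $i$. Therefore

$$\mathbb EZ^2\le CN^{2j}\delta^2\sum_{i\ge1}(N\theta^\ell)^{-i}\le C(\mathbb EZ)^2.$$

The Paley–Zygmund inequality, $\Pr[Z\ge\mathbb EZ/2]\ge(\mathbb EZ)^2/(4\,\mathbb EZ^2)$, now shows that $Z\ge c\rho_1^n$ with probability at least $c$.

*Counting controllers.* Fix all weights other than the $Y_g$ of order $j$, and suppose that $Z\ge c\rho_1^n$. The remaining weights are independent and uniform on $[-\theta^{n+1},\theta^{n+1}]$. By Lemma 5.2, each balanced test satisfies

$$|\alpha(g)-\eta_0Y_g|\le\eta_0\theta^{n+1}\big(\tfrac18+\tfrac16\big).$$

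Thus $Y_g>\theta^{n+1}/2$ forces the action $a^+$ at $g$, and $Y_g<-\theta^{n+1}/2$ forces $a^-$. Each of these events has probability $1/4$. A fixed controller is therefore optimal with probability at most $(3/4)^Z$.

Only $\exp(O(n\rho^n))$ controllers have at most $\rho^{n+\ell}$ memory states. Since $\rho<\rho_1$, the probability that any of them is optimal tends to zero as $j$ grows. Undoing the conditioning, we find that

$$\Pr[\mathrm{mem}(R^k)>\rho^{n+\ell}]\ge c$$

for all large $j$ with $n<k$.

For finite $k$, take the largest such $j$, so that $n+\ell\ge k$. For $k=\infty$, let $j\to\infty$ in these decreasing events. This completes the proof of Theorem 3.2. ∎

### 5.3 Rewards That No Small Perturbation Simplifies

A carefully chosen perturbation might conceivably do better than a random one. The next theorem shows that it cannot improve the exponent.

**Theorem 5.3** *Let $1<\rho<\theta\lambda$. There is $\sigma_0>0$ such that, for every large finite $k$, some reward $R$ of depth at most $k$ with $\|R\|\le1$ satisfies*

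$$\mathrm{mem}(R')>\rho^k\quad\text{whenever}\quad\|R'-R\|\le\sigma_0.$$

*There is also a reward $R$ with $\|R\|\le1$ such that $\mathrm{mem}(R')=\infty$ whenever $\|R'-R\|\le\sigma_0$.*

*Proof.* Put $\omega=\theta^\ell$. Name the blocks by pairs $(d,e)$, consisting of a *digit* $d\in\{-B,\ldots,B\}$ and a *payload* $e\in\{1,\ldots,P\}$. The digits will cancel the perturbation, and the payloads will decide the action.

*The reward.* Let $J\le\infty$, and let $f_j:\{1,\ldots,P\}^j\to\{-1,1\}$, for $j\ge0$, be functions to be chosen later. If $h$ ends in $y$, read blocks backward from the start of this $y$ for as long as possible, up to a limit of $J$ blocks. If the blocks read are $(d_1,e_1),\ldots,(d_j,e_j)$, put

$$\Phi(h)=\sum_{i=1}^jd_i\omega^i+2\omega^jf_j(e_1,\ldots,e_j).$$

Put $\Phi(h)=0$ for all other histories.

Histories that share their last $i\ell+|y|$ states have $\Phi$-values within $C\omega^i$ of each other. So $\|\Phi\|\le C$, whatever $J$ and the $f_j$ are. Let $F=\zeta\Phi$, where the constant $\zeta>0$ is small enough that $\|F\|_\infty\le\gamma/4$. Then $\|R_F\|\le C$, and $R_F$ has depth at most $J\ell+|y|+1$.

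*The effect of a perturbation.* Let $R'=R_F+D$ with $\|D\|\le\sigma_0\le\gamma/2$. Then $R'$ is tame. Write its value function as $V_F+\Psi$. Its advantages are

$$\alpha(g)=\eta_0\zeta\,(\Phi(g)-\chi(g)),\qquad\text{where}\quad\chi(g)=\frac1{\eta_0\zeta}\sum_t\big(p_{s^*,a^-}(t)-p_{s^*,a^+}(t)\big)\Psi(gt).$$

By Lemma 2.2(a), $|\chi(g)|\le C\sigma_0$. We claim also that

$$|\chi(g)-\chi(g')|\le C\sigma_0\omega^i\tag{6}$$

whenever the tests $g$ and $g'$ share the blocks $b_1,\ldots,b_i$.

Let $w$ be a nonempty continuation. Then $gw$ ends in $y$ iff $g'w$ does. In that case, the final $y$ starts after the end of the copy of $y_0$ that begins the test's own $y$. The backward reading cannot pass over this copy. So $F(gw)=F(g'w)$, and hence $V_F(gwt)=V_F(g'wt)$ for all $t$.

Subtracting the two instances of (1) gives

$$\Psi(h)=D(h)+\beta\Big(\max_a\sum_tp_{s,a}(t)(V_F+\Psi)(ht)-\max_a\sum_tp_{s,a}(t)V_F(ht)\Big).$$

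Therefore $\psi=\sup_w|\Psi(gw)-\Psi(g'w)|$ satisfies $\psi\le\sigma_0\omega^i+\beta\psi$. This proves (6). Fix $\sigma_0$ so that $C\sigma_0\le\omega/2$ in both bounds on $\chi$.

*Cancelling the perturbation.* Given payloads $e_1,\ldots,e_j$ with $j\le J$, define tests $g_0=y$ and $g_i=(d_i,e_i)\,g_{i-1}$, where $d_i$ is an integer nearest to

$$\omega^{-i}\Big(\chi(g_{i-1})-\sum_{l<i}d_l\omega^l\Big).$$

We claim that $|\chi(g_i)-\sum_{l\le i}d_l\omega^l|\le\omega^i$ for each $i$. This holds for $i=0$. If it holds for $i-1$, then $|d_i|\le B$, so $d_i$ is a digit. Rounding contributes an error of at most $\omega^i/2$, and by (6) so does the change from $g_{i-1}$ to $g_i$. This proves the claim.

It follows that $\alpha(g_j)$ has the sign of $f_j(e_1,\ldots,e_j)$. So the action of any optimal controller at $g_j$ reveals this value.

*Choosing $f_j$.* The digit $d_i$ depends only on $e_1,\ldots,e_{i-1}$. Thus $f_j$ can be reconstructed from an optimal controller together with a table of at most $2P^{j-1}$ digits. The number of tables is at most

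$$(2B+1)^{2P^{j-1}}\le2^{P^j/2}.$$

For large $j$, fewer than $2^{P^j/2}$ controllers have at most $M_j=\rho^{(j+1)\ell+|y|}$ memory states, because $P^j\ge\rho_1^{j\ell}$. There are $2^{P^j}$ candidates for $f_j$. We can therefore choose one that is reconstructed from no such controller and table. This choice depends on neither $J$ nor $R'$.

Hence $\mathrm{mem}(R')>M_j$ for all large $j\le J$. For finite $k$, take the largest $J$ with $J\ell+|y|+1\le k$, so that $M_J\ge\rho^k$. For the last assertion, take $J=\infty$. Finally, rescale $R_F$ and $\sigma_0$ by a common constant so that $\|R_F\|\le1$. ∎

Together with Section 4.4, this shows that the graded rewards with finite optimal controllers are dense when $\theta\lambda<1$, and are not dense when $\theta\lambda>1$.

### 5.4 Two Further Limits

Suppose $\lambda>1$, and take $\pi$ and the vectors $v_s$ as in Section 5.1. Setting $V(ht)=v_s(t)$ after every history $h$ ending in $s$ gives a reward of depth at most 2 for which $\pi$ is optimal with a uniform margin. After scaling, and by conditioning as in Section 5.2, $\pi$ is the unique optimal policy for $R^k$ with probability bounded away from zero for large $k$.

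This has two consequences. First, on this event $\mathrm{mem}(R^k)=1$, so the probabilities in part 2 of Theorem 3.2 cannot approach one. Second, $\pi$ reaches at least $c\lambda^k$ live histories of length $k$, and these almost surely have distinct rewards. So any method that constructs the part of an expansion reachable under an optimal policy must generate $\Omega(\lambda^k)$ live extended states in expectation. Among such methods, the first exponent in Theorem 4.8 is also the best possible.

## 6 Concluding Remarks

For random graded rewards there are three different measures of relevant history. The minimal expansion grows with the number of all feasible histories. The live part of it that an optimal policy reaches grows, in expectation, at rate at most $\lambda$. The expected memory needed to execute that policy grows at rate exactly $\max\{1,\theta\lambda\}$. Dominance arguments of the kind suggested in [BBG96] suffice to get from the first measure to the third.

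Several questions remain. At $\theta\lambda=1$ we have shown that expected memory is subexponential in the depth, but we have not decided whether $\mathrm{mem}(R^\infty)$ is almost surely finite. Our constants are large and deteriorate as $\beta$ approaches 1, so the results are asymptotic and do not cover average reward. An average-reward version would extend the theorem of [HKL26] to stochastic control. Finally, we have treated states explicitly, and it would be useful to obtain the same savings for the factored representations of [BBG97].
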